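\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\bU}{\mathbf{U}}

\title{The Multi-Compartment Theorem for Biosensor Arrays:\\
A Short Proof and the Degeneracy of Its Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Abolfath-Beygi and Krishnamurthy that reduces an advection-diffusion model of a biosensor array to ordinary differential equations as the diffusion constant $\gamma$ tends to zero. The theorem assumes that the biosensors start at prescribed times and that the concentration is increasing and concave in time once the fastest fluid has passed. The maximum principle and one quadratic comparison function show that, for small $\gamma$, these assumptions force the concentration to vanish identically. The theorem therefore holds as stated, with zero remainders, but it is vacuous for a positive inlet concentration. Weakening the concavity assumption cannot help: for a fixed positive inlet concentration, the asserted uniform estimate of the bulk concentration is false. Two substitutes are proved. The original recursion and error orders hold on bounded time intervals if the fluid is replaced by well-mixed compartments with non-negative concentrations and adsorption rates. For the partial differential equation itself, with rate laws equal to $\gamma$ times fixed functions bounded in $C^2$, a quasi-steady compartment model with different coefficients holds with remainder $O(\gamma^{4/3})$, after a transient and up to times of order $1/\gamma$.
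\end{abstract}

\section{Introduction}
Approximating the flow of target molecules over a biosensor array by ordinary differential equations (ODEs) is delicate for two reasons. Firstly, each biosensor depletes the fluid that reaches the next one. Secondly, the flow is sheared, so the molecules arrive at different heights at different times. The main theorem of Abolfath-Beygi and Krishnamurthy \cite[Theorem 3.1]{AK} asserts that, under a concavity assumption and for small diffusion, the governing partial differential equation (PDE) reduces to a chain of two-compartment models whose bulk concentrations decrease geometrically. This paper establishes the following results:
\begin{enumerate}
\item The theorem of \cite{AK} is proved as stated, for arbitrary locally Lipschitz rate laws (Theorem~\ref{main}). The key step compares the concentration at one point at three instants. It shows that, for small diffusion, the hypotheses admit only the zero concentration. \emph{The theorem is thus true for a degenerate reason, and it does not justify the model for a positive inlet concentration.}
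\item No other proof can avoid this degeneracy. For a fixed positive inlet concentration, the uniform bulk estimate in the theorem is false, whatever the rate laws. For irreversible binding with a bounded rate coefficient, the error order in the ODEs fails as well (Theorem~\ref{fail}).
\item Two versions that do admit a positive inlet concentration are proved. Theorem~\ref{mixed} keeps the recursion of \cite{AK} but replaces the PDE by well-mixed compartments with non-negative concentrations and adsorption rates. Theorem~\ref{slow} keeps the PDE but assumes slow, smooth and bounded kinetics, and it changes the coefficients and the time interval.
\end{enumerate}

The argument in \cite[Appendix A]{AK} is the only earlier proof known to the present author. It combines finite differences in the boundary layer, a divergence-theorem balance, an explicit solution of a transport problem and estimates for the derivatives of that solution. None of these is needed here. Related models appear in \cite{AKC,thesis}; all statements below about the theorem refer to the version in \cite{AK}.

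The tools used in this paper are classical. Comparison functions are treated in \cite{PW}. Lemma~\ref{front} is a PDE form of the Chebyshev estimate for the distance between a diffusion with small noise and its deterministic trajectory \cite[Chapter 2]{FW}. For the two-compartment model, see \cite{Myszka,Mason}. Boundary layer expansions for a single biosensor are developed in \cite{E99,EGC}, and arrays are treated in \cite{E11,ZE}. The model of Theorem~\ref{slow} is a form of the effective rate constant equation of this literature. The idea of replacing the surface flux by its spatially uniform leading term also comes from there; see \cite[Section 3]{EE}. Theorem~\ref{slow} supplies an error bound for this step, starting from the full PDE.

Sec.~\ref{sec:pde} sets out the PDE model and Sec.~\ref{sec:multi} states the main theorem. Sec.~\ref{sec:fail} analyzes a positive inlet concentration, and Sec.~\ref{sec:case} presents the two substitutes. The whole proof of the main theorem is in Appendix~\ref{app:main}, which is independent of Sec.~\ref{sec:fail} and Sec.~\ref{sec:case}.

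\section{PDE model for the flow chamber}\label{sec:pde}
The model is that of \cite{AK}. The chamber is $\Omega=(0,l)\times(0,h)$, with coordinates $(y,z)$. Its floor $z=0$ carries $N$ equally spaced biosensors on the disjoint intervals $S_i=(y_{i,1},y_{i,2})$ of length $L$, numbered from the inlet $y=0$. Put $y_{0,2}=0$.

\medskip\noindent{\bf Fluid flow dynamics:} The concentration $A(t,y,z)$ satisfies
\begin{equation}\label{pde}
\cL A:=\partial_tA+v(z)\,\partial_yA-\gamma\Delta A=0,\qquad
v(z)=4\bar v\,\frac zh\Bigl(1-\frac zh\Bigr).
\end{equation}
Write $\sigma=4\bar v/h=\max|v'|$. With inlet concentration $A^*\ge0$, the initial and boundary conditions are
\begin{equation}\label{bc}
A|_{t=0}=0,\quad A|_{y=0}=A^*,\quad \partial_yA|_{y=l}=0,\quad
\partial_zA|_{z=h}=0,\quad \gamma\,\partial_zA|_{z=0}=J,
\end{equation}
where $J(t,y)$ is the adsorption flux.

\medskip\noindent{\bf Chemical dynamics:} Biosensor $i$ starts to respond at a time $t_i$. For $t>t_i$ and $y\in S_i$, the flux and the vector $\bu_i(t,y)$ of surface concentrations obey
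\begin{equation}\label{chem}
J=R(A,\bu_i),\qquad \partial_t\bu_i=G(\bu_i,A),\qquad \bu_i(t_i,y)=u_0,
\end{equation}
with $A$ evaluated at $z=0$. The rate laws $R$ and $G$ are locally Lipschitz. Off the biosensors, and on a biosensor that has not yet started, $J=0$.

In \cite{AK}, $\bu_i$ is not defined before $t_i$, and the last condition makes explicit that the biosensor is inactive until then. The proof of Theorem~\ref{main} uses only $AJ\ge0$ during that period. It therefore also covers the convention $J=R(A,u_0)$ for $t<t_i$ whenever $aR(a,u_0)\ge0$ for all $a$, as for mass-action binding to an initially unoccupied surface.

\medskip\noindent{\bf Solutions:} A solution means a weak solution in the usual energy class $L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$, bounded on bounded time intervals and continuous on $\overline\Omega$ for $t>0$. The outward normal derivative $\partial_n$ refers to the Neumann datum in the weak formulation. As in \cite[Theorem 3.1]{AK}, the results concern a given solution.

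\section{Multi-compartment approximation}\label{sec:multi}
\subsection{Review of the compartments}
The fluid above biosensor $i$ is split into an inner and an outer compartment at height $h_0$, and the outer compartment is assigned a constant concentration $A_i$. In \cite{AK} these are
\begin{equation}\label{const}
h_0=\frac1{1.464}\Bigl(\frac{\gamma hL}{\bar v}\Bigr)^{1/3},\qquad
A_1=A^*,\quad A_i=\alpha A_{i-1},\qquad
\alpha=1-\frac{3\gamma L}{2h_0\bar vh}.
\end{equation}
Both $\gamma/h_0$ and $1-\alpha$ are positive constant multiples of $\gamma^{2/3}$. Let $\ub_i(t)$ be the mean of $\bu_i$ over $S_i$, and let $\bar a_i(t)$ be the mean of $A$ over $S_i\times(0,h_0)$. The appendix of \cite{AK} averages $A$ at a single height in this compartment instead. Theorems~\ref{main} and~\ref{fail} hold with either definition.

\subsection{The multi-compartment theorem}
The hypotheses of \cite[Theorem 3.1]{AK} are:
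\begin{enumerate}
\item[(1)] For each $(y,z)\in\Omega$, the function $t\mapsto A(t,y,z)$ is increasing and concave on $t>y/\bar v$.
\item[(2)] The starting times are $t_i=y_{i,2}/\bar v$.
\end{enumerate}
Here ``increasing'' is taken in the weak sense, which includes the strict one. The first assertion below is the theorem of \cite{AK}, and the second sharpens it.

\begin{theorem}\label{main}
Consider a solution of (\ref{pde})--(\ref{chem}) that satisfies assumptions (1) and (2). As $\gamma\to0$, there is a time $t^*>t_N$ such that, for $i=1,\dots,N$ and $t\in(t_i,t^*)$,
\begin{align}
h_0\frac{d\bar a_i}{dt}&=\frac\gamma{h_0}(A_i-\bar a_i)-R(\bar a_i,\ub_i)+O(\gamma^{4/3}),
&\bar a_i(t_i)&=0,\label{odea}\\
\frac{d\ub_i}{dt}&=G\bigl(\ub_i,\bar a_i+O(\gamma^2)\bigr),
&\ub_i(t_i)&=u_0,\label{odeu}
\end{align}
and
\begin{equation}\label{bulk}
A(t,y,z)=A_i+O(\gamma),\qquad y\in(y_{i-1,2},y_{i,2}),\quad z\in(h_0,h-h_0).
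\end{equation}
More precisely, if $\gamma\le\bar v\min(h,L)/30000$, then necessarily $A^*=0$ and $A\equiv0$. All three remainders are then zero, and every $t^*>t_N$ is admissible.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The mechanism is shear. At height $z$ the molecules arrive near the time $y/v(z)$, which away from the centre line is later than $y/\bar v$. Within the range of assumption (1), the concentration therefore first stays close to $0$ and then rises to nearly $A^*$. A non-negative concave function cannot do this unless $A^*=0$.

\section{Asymptotic analysis for a positive inlet concentration}\label{sec:fail}
It is natural to try to rescue the case $A^*>0$ by weakening assumption (1), for example to concavity at late times. The next theorem drops that assumption and shows that the conclusion itself fails.

\begin{theorem}\label{fail}
Fix the chamber, the array, $\bar v$, the rate laws and $A^*>0$. Solutions of (\ref{pde})--(\ref{chem}) under assumption (2) have the following properties as $\gamma\to0$.
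\begin{enumerate}
\item For any $t^*>t_1$, possibly depending on $\gamma$, the supremum of $|A-A_1|$ over $(t_1,t^*)\times S_1\times(h_0,h-h_0)$ is at least $A^*-O(\gamma)$. Thus (\ref{bulk}) does not hold uniformly.
\item Suppose that $R(a,\bu)=a\,\kappa(\bu)$, with $\kappa$ non-negative and bounded. Then, for fixed $t>t_i$ and $y\in S_i$,
\[
A(t,y,h/2)-A_i=(i-1)(1-\alpha)A^*+O(\gamma).
\]
For $i\ge2$ this has exact order $\gamma^{2/3}$, so (\ref{bulk}) also fails pointwise.
\item For the same $R$, if $y_{i,1}>0$ and $T>t_i$ is fixed, then
\[
h_0\bigl[\bar a_i(T)-\bar a_i(t_i)\bigr]
-\int_{t_i}^T\Bigl(\frac\gamma{h_0}(A_i-\bar a_i)-R(\bar a_i,\ub_i)\Bigr)dt
=-\frac\gamma{h_0}A^*(T-t_i)+O(\gamma).
\]
Thus the time average of the remainder in (\ref{odea}) has exact order $\gamma^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

Part 1 corresponds to a specific step of \cite[Appendix A]{AK}. There, an estimate obtained behind a front moving with speed $v(z)$ is applied at time $t_i$ to the whole outer compartment, although only the centre of the front has crossed that compartment by then.

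\section{Case-studies: Two valid compartment models}\label{sec:case}
By Theorem~\ref{fail}, a result for $A^*>0$ must change either the model or the conclusion. Sec.~\ref{sec:mixed} does the former and Sec.~\ref{sec:slow} the latter.

\subsection{Dynamics of well-mixed compartments}\label{sec:mixed}
Let $c_i(t)$ be the concentration supplied to biosensor $i$, and let $Q=\int_0^hv\,dz=2\bar vh/3$ be the flow rate. In place of the PDE, postulate the two-compartment equations together with a mass balance like the one used in \cite{AK}:
\begin{equation}\label{wm}
\begin{gathered}
h_0\frac{d\bar a_i}{dt}=\frac\gamma{h_0}(c_i-\bar a_i)-R(\bar a_i,\ub_i),\quad
\frac{d\ub_i}{dt}=G(\ub_i,\bar a_i),\quad \bar a_i(t_i)=0,\quad \ub_i(t_i)=u_0,\\
c_1=A^*,\qquad
Qc_{i+1}(t_{i+1}+s)=Qc_i(t_i+s)-\frac{\gamma L}{h_0}(c_i-\bar a_i)(t_i+s),\quad s\ge0.
\end{gathered}
\end{equation}

\begin{theorem}\label{mixed}
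Let $\gamma$ be small enough that $\alpha\ge0$. Consider a solution of (\ref{wm}) with $\bar a_i\ge0$ and $R(\bar a_i,\ub_i)\ge0$ for all $i$. Then
\begin{equation}\label{wmbound}
0\le c_i(t)-A_i\le5(i-1)A^*\,\frac{\gamma(t-t_i)}{h^2},\qquad t\ge t_i.
\end{equation}
Hence, on bounded time intervals, $c_i=A_i+O(\gamma)$, equation (\ref{odea}) holds with remainder $O(\gamma^{5/3})$, and (\ref{odeu}) holds with no remainder.
\end{theorem}
\begin{proof}
Evaluate each quantity with index $i$ at time $t_i+s$. The mass balance then reads $c_{i+1}=\alpha c_i+(1-\alpha)\bar a_i$. If $0\le c_i\le A^*$, then $\bar a_i'\le\gamma h_0^{-2}(A^*-\bar a_i)$, so that
\[
\bar a_i\le A^*\min(1,\gamma s/h_0^2)\qquad\text{and}\qquad 0\le c_{i+1}\le A^*.
\]
By induction these bounds hold for every $i$. Now (\ref{wmbound}) follows from
\[
c_{i+1}-A_{i+1}=\alpha(c_i-A_i)+(1-\alpha)\bar a_i,\qquad
(1-\alpha)\frac{\gamma}{h_0^2}=\frac32(1.464)^3\frac{\gamma}{h^2}<\frac{5\gamma}{h^2}.
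\]
The remainder in (\ref{odea}) is $(\gamma/h_0)(c_i-A_i)$.
\end{proof}

\subsection{Dynamics of the PDE model with slow kinetics}\label{sec:slow}
In this subsection, $\bar a_i$ is the mean of $A(t,\cdot,0)$ over $S_i$. Let $\psi_j(y,z)$ be the steady depletion caused by a unit flux into biosensor $j$. That is, $\cL\psi_j=0$, $\psi_j=0$ at the inlet, $\gamma\partial_n\psi_j=1$ on biosensor $j$, and $\partial_n\psi_j=0$ on the rest of the boundary. This problem is coercive, so it has a unique solution in $H^1(\Omega)$ by the Lax--Milgram theorem. Define
\[
\rho_{ij}=\frac1L\int_{S_i}\psi_j(y,0)\,dy,\qquad h_i=\gamma\rho_{ii},\qquad
\tilde A_i(t)=A^*-\sum_{j\ne i}\rho_{ij}R(\bar a_j,\ub_j).
\]

\begin{theorem}\label{slow}
Fix the chamber, the array, $\bar v$, $A^*\ge0$ and $T>0$. Suppose that $R=\gamma R_0$ and $G=\gamma G_0$, where $R_0$ and $G_0$ are fixed $C^2$ functions, bounded together with their first and second derivatives. Consider a solution of (\ref{pde})--(\ref{chem}) under assumption (2). There is a constant $C$ such that, for small $\gamma$, $C^{-1}\gamma^{1/3}\le h_i\le C\gamma^{1/3}$ and
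\begin{equation}\label{erc}
\frac\gamma{h_i}(\tilde A_i-\bar a_i)-R(\bar a_i,\ub_i)=O(\gamma^{4/3}),\qquad
\frac{d\ub_i}{dt}=G(\ub_i,\bar a_i)+O(\gamma^{5/3}),
\end{equation}
uniformly for $C\gamma^{-1/3}\log(1/\gamma)\le t\le T/\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:slow}.
\end{proof}

To summarize:
\begin{enumerate}
\item The theorem of \cite{AK} is true, but for small $\gamma$ its hypotheses require $A^*=0$.
\item For $A^*>0$, the recursion (\ref{const}) describes the well-mixed model of Theorem~\ref{mixed} to the stated order. It does not describe the bulk concentration of the PDE to that order.
\item These conclusions concern the limit $\gamma\to0$. They do not contradict the simulations in \cite{AK}, which use one fixed diffusion constant.
\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{main}}\label{app:main}
{\bf Maximum principle:} Suppose that $\cL W\le0$, that $W\le0$ initially and at the inlet, and that $\partial_nW\le0$ at those remaining boundary points where $W>0$. Then $W\le0$. Indeed, testing with $W_+=\max(W,0)$ gives
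\begin{equation}\label{mp}
\frac12\frac d{dt}\int_\Omega W_+^2+\gamma\int_\Omega|\nabla W_+|^2+\frac12\int_{y=l}vW_+^2\le0 .
\end{equation}

\begin{lemma}\label{front}
Suppose that $AJ\ge0$ on the floor up to a time $t_0>0$. Then $0\le A\le A^*$ up to that time. Moreover, for $(y_0,z_0)\in\overline\Omega$ and $\xi=y_0-v(z_0)t_0$,
\begin{align}
A(t_0,y_0,z_0)&\le4\gamma t_0e^{\sigma t_0}A^*/\xi^2&&\text{if }\xi>0,\label{ahead}\\
A^*-A(t_0,y_0,z_0)&\le4\gamma t_0e^{\sigma t_0}A^*/\min(|\xi|,z_0)^2&&\text{if }\xi<0.\label{behind}
\end{align}
\end{lemma}
\begin{proof}
On the floor $\gamma\partial_nA=-J$, so the maximum principle applies to $-A$ and to $A-A^*$. This gives the first claim. Let $r=\xi$ if $\xi>0$, and $r=\min(|\xi|,z_0)$ if $\xi<0$. For $t\le t_0$, define
\[
\Phi=\frac{A^*e^{\sigma t}}{r^2}\,(Y^2+Z^2+4\gamma t),\qquad Y=y-\xi-v(z_0)t,\quad Z=z-z_0 .
\]
Then $\cL\Phi\ge0$, because
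\[
\cL(Y^2+Z^2+4\gamma t)=2\bigl(v(z)-v(z_0)\bigr)Y\ge-\sigma(Y^2+Z^2).
\]
Also $\partial_n\Phi\ge0$ on the floor, the ceiling and the outlet, where respectively $Z\le0$, $Z\ge0$ and $Y\ge0$.

If $\xi>0$, then $|Y|\ge r$ at the inlet. Thus $\Phi\ge A^*$ there, and the maximum principle gives $A-\Phi\le0$. If $\xi<0$, then $Y\ge r$ at $t=0$ and $|Z|\ge r$ on the floor. Thus $\Phi\ge A^*\ge A^*-A$ at both places, and the maximum principle gives $A^*-A-\Phi\le0$. Evaluate at $(t_0,y_0,z_0)$, where $Y=Z=0$.
\end{proof}

Now put $m=\min(h,L)$ and let $\gamma\le\bar vm/30000$.

\medskip\noindent{\bf The inlet concentration is zero:} Take $y=m/12$ and $s=y/\bar v$, and choose $z$ with $v(z)=2\bar v/5$. Then $z\ge v(z)/\sigma=h/10\ge y/5$ and $3\sigma s\le1$. Since $3s<L/\bar v\le t_1$, no biosensor has started by time $3s$. Lemma~\ref{front} therefore applies at the times $2s$ and $3s$, with $\xi=y/5$ and $\xi=-y/5$ respectively. Both bounds are at most $\theta A^*$, where
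\[
\theta=\frac{12e\gamma s}{(y/5)^2}=\frac{3600\,e\gamma}{\bar vm}<\frac13 .
\]
By assumption (1) and continuity, $A(\cdot,y,z)$ is concave on $[s,3s]$. Hence
\[
(1-\theta)A^*\le A(s,y,z)+A(3s,y,z)\le2A(2s,y,z)\le2\theta A^*,
\]
which forces $A^*=0$.

\medskip\noindent{\bf The concentration stays zero:} Lemma~\ref{front} now gives $A=0$ up to time $t_1$. Suppose that $A=0$ up to time $t_i$. For $y<y_{i,2}$, the function $A(\cdot,y,z)$ vanishes on the non-empty interval $(y/\bar v,t_i)$. Being increasing and concave, it vanishes at all later times. By continuity, $A=0$ on biosensors $1,\dots,i$ for all $t$. Thus $AJ\ge0$ on the whole floor up to time $t_{i+1}$, where $t_{N+1}=\infty$, and Lemma~\ref{front} gives $A=0$ up to that time. By induction, $A\equiv0$.

\medskip\noindent{\bf The equations hold:} It follows that $A_i=0$, $\bar a_i=0$ and $J=0$. For every $y\in S_i$, the function $\bu_i(\cdot,y)$ solves $\bu'=G(\bu,0)$ with $\bu(t_i)=u_0$. By uniqueness $\bu_i=\ub_i$, and so $R(0,\ub_i)=J=0$. Therefore (\ref{odea})--(\ref{bulk}) hold for all $t>t_i$ with zero remainders. \qed

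\section{Proof of Theorem~\ref{fail}}\label{app:fail}
For part 1, fix $y\in S_1$ with $y>3y_{1,2}/4$. Since $v(h/4)t_1=3y_{1,2}/4$ and no biosensor starts before $t_1$, estimate (\ref{ahead}) gives $A(t_1,y,h/4)=O(\gamma)$. For small $\gamma$, the height $h/4$ lies in $(h_0,h-h_0)$. Letting $t$ decrease to $t_1$ proves the claim.

In parts 2 and 3, $AJ=\kappa A^2\ge0$ on the active biosensors, so Lemma~\ref{front} applies at all times. If $t>t_i$ and $y\in S_i$, then $y<v(h/2)t$, and (\ref{behind}) gives $A(t,y,h/2)=A^*+O(\gamma)$. Part 2 follows because
\[
A^*-A_i=(1-\alpha^{i-1})A^*=(i-1)(1-\alpha)A^*+O(\gamma^{4/3}).
\]

For part 3, let $t\le T$ and $(y,z)\in S_i\times[0,h_0]$. For small $\gamma$,
\[
y-v(z)t\ge y_{i,1}-\sigma h_0T\ge y_{i,1}/2 .
\]
By (\ref{ahead}), $\bar a_i=O(\gamma)$ uniformly on $[t_i,T]$, and hence also $R(\bar a_i,\ub_i)=O(\gamma)$. The only other term is $-(\gamma/h_0)A_i(T-t_i)$, and $A_i=A^*+O(\gamma^{2/3})$. \qed

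\section{Proof of Theorem~\ref{slow}}\label{app:slow}
Put $\delta=\gamma^{1/3}$. All constants below are independent of $\gamma$, which is assumed small. By (\ref{mp}) without the time derivative, the maximum principle also holds for stationary functions, with no initial condition.

\medskip\noindent{\bf A stability estimate:} Fix a non-negative $g\in C^2[0,\infty)$ with $g'(0)=-1$, $g''=-1$ on $[0,1]$, and $g=0$ on $[2,\infty)$. Set
\[
\Psi=1+Ky+g(z/\delta)+g\bigl((h-z)/\delta\bigr),\qquad K=\frac{h(1+\max|g''|)}{2\bar v}.
\]
The two terms containing $g$ have disjoint supports, and
\[
\cL\Psi=Kv-\delta g''(z/\delta)-\delta g''\bigl((h-z)/\delta\bigr)\ge\delta .
\]
Within distance $\delta$ of the floor or the ceiling, this holds because $g''=-1$. Elsewhere it holds because $v\ge2\bar v\delta/h$. Moreover, $\gamma\partial_n\Psi=\delta^2$ on the floor and the ceiling, $\partial_n\Psi>0$ at the outlet, and $1\le\Psi\le M$ for a constant $M$. Put $\lambda=\delta/M$, so that $\cL(e^{-\lambda t}\Psi)\ge0$.

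On a time interval starting at $\tau$, let $W$ vanish at the inlet and satisfy $\partial_nW=0$ at the ceiling and the outlet. Suppose that $|W(\tau)|\le\mu$, that $|\cL W|\le\eta\delta$, and that $|\gamma\partial_nW|\le\eta\delta^2$ on the floor. Comparing $\pm W$ with $(\eta+\mu e^{-\lambda(t-\tau)})\Psi$ gives
\begin{equation}\label{stab}
|W|\le M\bigl(\eta+\mu e^{-\lambda(t-\tau)}\bigr).
\end{equation}

\medskip\noindent{\bf The size of $h_i$:} The stationary maximum principle gives $0\le\delta^2\psi_j\le\Psi\le M$. For a lower bound, put
\[
p(y)=\beta(y-y_{i,1})(y_{i,2}-y),\qquad f=p(y)-z/\delta .
\]
Where $f>0$, one has $f\le\beta L^2$, $|p'|\le\beta L$ and $v\le\sigma\delta\beta L^2$. For a sufficiently small constant $\beta>0$, it follows that
\[
\cL(f_+^3)\le3f_+\bigl[f_+(vp'+2\gamma\beta)-2\delta\bigr]\le0,
\]
and that $\gamma\partial_n(f_+^3)=3\delta^2p_+^2\le\delta^2\mathbf 1_{S_i}$ on the floor. On the other three sides, $f_+^3$ and its gradient vanish. Hence $\delta^2\psi_i\ge f_+^3$. Averaging over $S_i$ shows that $\delta^2\rho_{ii}=h_i/\delta$ lies between two positive constants.

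\medskip\noindent{\bf First approximation:} Since $J=O(\delta^3)$, applying (\ref{stab}) to $A-A^*$ from time $0$ gives $A-A^*=O(\delta+e^{-\lambda t})$. Let $\bU_i$ solve $\bU_i'=G(\bU_i,A^*)$ with $\bU_i(t_i)=u_0$. The Lipschitz constant of $G$ is $O(\gamma)$, so Gronwall's inequality gives
\[
|\bu_i-\bU_i|=O\Bigl(\gamma\int_0^{T/\gamma}(\delta+e^{-\lambda t})\,dt\Bigr)=O(\delta),\qquad t_i\le t\le T/\gamma .
\]
Put $\tau=\lambda^{-1}\log(1/\delta)$, which exceeds $t_N$. Then
\begin{equation}\label{first}
A=A^*+O(\delta),\qquad \bu_i=\bU_i+O(\delta),\qquad \tau\le t\le T/\gamma .
\end{equation}

\medskip\noindent{\bf Second approximation:} Let $J_j(t)=R(A^*,\bU_j(t))$, so that $J_j=O(\delta^3)$ and $J_j'=O(\delta^6)$. By (\ref{first}), both the flux $J$ on $S_j$ and $R(\bar a_j,\ub_j)$ equal $J_j+O(\delta^4)$. On $[\tau,T/\gamma]$, the function
\[
W=A-A^*+\sum_jJ_j(t)\psi_j
\]
therefore satisfies $W(\tau)=O(\delta)$, $\cL W=\sum_jJ_j'\psi_j=O(\delta^4)$, and $\gamma\partial_nW=O(\delta^4)$ on the floor. By (\ref{stab}), $W=O(\delta^2)$ for $2\tau\le t\le T/\gamma$. Averaging over biosensor $i$ gives
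\[
\bar a_i=A^*-\sum_j\rho_{ij}R(\bar a_j,\ub_j)+O(\delta^2).
\]
Division by $\rho_{ii}$ yields the first equation in (\ref{erc}). For the second, expand $G(\bu_i,A)$ about $(\ub_i,\bar a_i)$ and average over $S_i$. The linear terms have mean zero, and by (\ref{first}) the remainder is $O(\gamma\delta^2)$. \qed

\end{document}
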